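\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{An Elementary Proof of the Gaussian Formula for Higher-order Common Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The higher-order common information (HCI) of $n$ random variables is defined through a sequence of information bottlenecks. {\O}stergaard computed it for scalar jointly Gaussian sources by means of the conditional entropy power inequality, its equality conditions, and Cram\'er's theorem. We give a short proof that assumes none of these results. Optimality of the Gaussian test channel follows from the chain rule for one exchangeable vector, and the form of every optimizer follows from one covariance. The proof covers every $n$ and every correlation matrix, provided that a stage with infinite information budget leaves its input unchanged. Such stages occur only when two sources are perfectly correlated, and we show that the formula can fail without this proviso.
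\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ow} much information do $n$ random variables have in common? Even for $n=2$ there are several answers, including the mutual information \cite{cover}, Wyner's common information \cite{wyner}, and the G\'acs--K\"orner common information \cite{gacs}. For general $n$, {\O}stergaard \cite{ost} proposed the higher-order common information (HCI), $R(X_1,\dotsc,X_n)$. One source is degraded in stages, and each stage keeps as much information about another source as a rate budget permits. The main theorem of that paper \cite[Theorem~2]{ost} evaluates the HCI of scalar jointly Gaussian sources. When all correlations equal $\rho$, it reads:
\begin{equation}
R(X_1,\dotsc,X_n)=-\frac12\log_2\!\left(1-|\rho|^{2^{n-1}}\right).
\end{equation}

The difficulty lies in a single stage. If $V$ and $X$ are jointly Gaussian with correlation $r\in(0,1)$ and $S-V-X$, one must show that:
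\begin{equation}\label{eq:intro}
I(S;V)\le I(V;X)\ \Longrightarrow\ I(S;X)\le-\tfrac12\log_2(1-r^4).
\end{equation}
One must also describe every $S$ that attains equality, since any optimizer may become the input of the next stage.

The bound \eqref{eq:intro} is a point on the Gaussian information-bottleneck curve \cite{erkip,chechik}. In \cite{ost} it is deduced from the conditional entropy power inequality (EPI), and the optimizers are found from the equality conditions of the EPI and Cram\'er's theorem. The EPI in turn has proofs by integration along a Gaussian perturbation \cite{stam,verdu}, by the sharp Young inequality \cite{lieb}, and by transport \cite{rioul}. The transport proof is the shortest we know. Its equality analysis assumes continuous positive densities, which the conditional laws of $V$ given an arbitrary $S$ need not have. The general equality case, and a survey of other proofs, can be found in \cite{gavalakis}.

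In this paper, we prove the Gaussian formula from the chain rule and the nonnegativity of relative entropy. We write $V$ as a normalized sum of $N$ exchangeable Gaussian variables, so that a partial sum plays the role of $X$. Given $S$, the entropy per variable of the first $k$ variables is nonincreasing in $k$, and this yields \eqref{eq:intro}. If equality holds, the two half sums are conditionally independent. Their covariance then determines the conditional variance of $V$, and the budget forces the conditional law to be Gaussian. No entropy is differentiated, and no regularity of the conditional laws is needed.

The monotonicity of the entropy per variable is classical \cite{han,cover}. The closest earlier use of this kind of symmetry argument is by Kamath and Nair \cite{kamath}, who found the strong data processing constant for partial sums of i.i.d.\ variables; see \cite{lau} for extensions and for connections with Stam's inequality and the EPI. For Gaussian variables their result gives $I(S;X)\le r^2I(S;V)$, which is not tight at any positive finite rate. We obtain the tight bound by using dependent summands, chosen to be i.i.d.\ only conditionally on the intended optimizer. Identifying Gaussian extremizers through the independence of a sum and a difference is also an established idea \cite{carlen,geng}, although we need only that the two are uncorrelated. The stage-by-stage plan, the correlation recursion, and the optimization over orderings are those of \cite{ost}. Our contribution is the direct treatment of the stage itself.

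The statement in \cite{ost} allows perfectly correlated sources, for which a stage can have an infinite budget. We prove the formula in that case too when such a stage leaves its input unchanged. A separate example with five sources shows that the formula is false if arbitrary optimizers are allowed there.

\subsection{Notation}
We write $\mathbf X=(X_1,\dotsc,X_n)$ and $Y^k=(Y_1,\dotsc,Y_k)$. Independence is denoted by $A\perp B$, and $A-B-C$ is a Markov chain. Differential entropy is $h(\cdot)$, and relative entropy is $D(\cdot\|\cdot)$. Auxiliary variables take values in standard Borel spaces and may use fresh randomness. We set:
\begin{equation}
\Phi(x)\triangleq-\tfrac12\log_2(1-x^2),\quad 0\le x\le1,
\end{equation}
with $\Phi(1)=\infty$. This is the mutual information of a jointly Gaussian pair with correlation $\pm x$.

\subsection{Paper organization}
Section~\ref{sec:hci} recalls the HCI, and Section~\ref{sec:gaussian} states the results. Appendix~A contains the whole proof of the Gaussian formula. Appendix~B treats the five-source example and is not used in that proof.

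\section{Higher-order common information}\label{sec:hci}
Following \cite{ost}, we write $S\in\mathsf M(X)$ if $S$ is almost surely a function of every statistic $G=g(S)$ that satisfies $X-G-S$. For such a statistic, $P_{X|S}=P_{X|G}$. Hence $S\in\mathsf M(X)$ whenever $S$ can be recovered from $P_{X|S}$, and in particular whenever it can be recovered from $\mathbb E[X|S]$.

\begin{definition}[Higher-order common information \cite{ost}]\label{def:hci}
Choose a reference index $i$ and an ordering $\pi=(a_1,\dotsc,a_{n-1})$ of the other indices, and let $T_1=X_i$. At stage $\ell=1,\dotsc,n-2$, call $S$ \emph{feasible} if it meets the Markov-chain, information-matching, and target-minimality constraints:
\begin{equation}
\begin{array}{ll}
\text{(MC)} & S-T_\ell-\mathbf X,\\[0.2em]
\text{(IM)} & I(S;T_\ell)\le I(T_\ell;X_{a_\ell}),\\[0.2em]
\text{(TM)} & S\in\mathsf M(X_{a_\ell}).
\end{array}
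\end{equation}
Let $T_{\ell+1}$ be any feasible $S$ that maximizes $I(S;X_{a_\ell})$, and let $\mathcal T_i^\pi$ be the set of all $T_{n-1}$ that can be reached in this way. The HCI is:
\begin{equation}\label{eq:def}
R(X_1,\dotsc,X_n)\triangleq\min_i\max_\pi\sup_{T\in\mathcal T_i^\pi}\min_j I(T;X_j).
\end{equation}
\end{definition}

\begin{remark}\label{rem:infinite}
For Gaussian sources, the budget $I(T_\ell;X_{a_\ell})$ is at most $I(X_i;X_{a_\ell})$. It is therefore finite unless two sources are perfectly correlated. At a stage with infinite budget we take $T_{\ell+1}=T_\ell$. This choice is implicit in the proof of \cite[Theorem~2]{ost}, which inserts correlation one into the formula, and explicit in the proof of \cite[Theorem~3]{ost}.
\end{remark}

\section{HCI for Gaussian Sources}\label{sec:gaussian}
Let $\rho_{i,j}\triangleq\operatorname{corr}(X_i,X_j)$. For each $i$, let $r_{i,(1)}\le\dots\le r_{i,(n-1)}$ be the numbers $|\rho_{i,j}|$, $j\ne i$, in sorted order.

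\begin{theorem}[HCI for Gaussian sources \cite{ost}]\label{thm:main}
Let $X_1,\dotsc,X_n$, $n\ge2$, be zero-mean scalar jointly Gaussian variables with positive variances. If two of them are perfectly correlated, adopt the convention of Remark~\ref{rem:infinite}. Then every stage has an optimizer, and:
\begin{equation}\label{eq:main}
R(\mathbf X)=\min_{1\le i\le n}-\frac12\log_2\!\left(1-r_{i,(1)}^2\prod_{m=2}^{n-1}r_{i,(m)}^{\,2^{m-1}}\right),
\end{equation}
where an empty product equals one.
\end{theorem}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

The covariance matrix may be singular. Moreover, the TM constraint enters the proof only when we check that particular auxiliaries are feasible, which gives the following consequence.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, formula \eqref{eq:main} remains valid if the TM constraint is deleted from Definition~\ref{def:hci}.\hfill$\triangle$
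\end{corollary}

The convention for infinite budgets, on the other hand, cannot be dropped.

\begin{theorem}[Perfectly correlated sources]\label{thm:boundary}
Let $V$ and $X$ be standard and jointly Gaussian with correlation $r$, and let $\mathbf X=(V,V,X,X,X)$. Suppose that every optimizer is allowed at a stage with infinite budget. There is a constant $c>0$ such that, for all sufficiently small $r>0$, the right-hand side of \eqref{eq:def} is at least $cr^7$, whereas that of \eqref{eq:main} equals $\Phi(r^4)=O(r^8)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}
We begin with two lemmas that settle one stage. In both, $V\sim\mathcal N(0,1)$, the variable $S$ satisfies $I(S;V)<\infty$, and $Z\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, is independent of $(S,V)$. Define:
\begin{equation}
f(t)\triangleq h\bigl(\sqrt t\,V+\sqrt{1-t}\,Z\,\big|\,S\bigr)-h(Z),\quad 0<t\le1.
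\end{equation}
Every vector $Y$ whose entropy we take is a nondegenerate Gaussian vector formed from $V$ and noise independent of $(S,V)$. Thus $h(Y|S)=h(Y)-I(S;Y)$ is finite, because $I(S;Y)\le I(S;V)$.

The statement of the first lemma is a form of the EPI with one Gaussian summand. We prove it directly.

\begin{lemma}[Entropy per variable]\label{lem:mono}
The ratio $f(t)/t$ is nonincreasing on $(0,1]$.
\end{lemma}

\begin{IEEEproof}
Let $Z_1,\dotsc,Z_N$ be i.i.d.\ copies of $Z$, independent of $(S,V)$, and set:
\begin{equation}
L_k\triangleq\frac{Z_1+\dots+Z_k}{\sqrt k},\qquad
Y_j\triangleq Z_j+\frac{V-L_N}{\sqrt N}.
\end{equation}
Let $t=k/N$ with $1\le k\le N$. Express $Y^k$ in an orthonormal basis whose first vector is $(1,\dotsc,1)/\sqrt k$. The first coordinate is:
\begin{equation}
\sqrt t\,V+\bigl(L_k-\sqrt t\,L_N\bigr),
\end{equation}
and the bracket has variance $(1-t)\sigma^2$ since $\operatorname{Cov}(L_k,L_N)=\sqrt t\,\sigma^2$. The other $k-1$ coordinates coincide with those of $Z^k$. They are i.i.d.\ copies of $Z$, uncorrelated with $L_k$ and $L_N$, and hence independent of $(S,V,L_k,L_N)$. Therefore:
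\begin{equation}\label{eq:block}
h(Y^k|S)=f(k/N)+k\,h(Z).
\end{equation}
The $Y_j$ are exchangeable given $S$, so for $k<N$:
\begin{align}
h(Y_{k+1}|Y^k,S)&\le h(Y_{k+1}|Y_2,\dotsc,Y_k,S)\notag\\
&=h(Y_k|Y^{k-1},S).
\end{align}
By the chain rule, $h(Y^k|S)/k$ is the running average of a nonincreasing sequence, and so it is nonincreasing. With \eqref{eq:block}, this proves the lemma for rational arguments.

Finally, $f(t)-\frac12\log_2t=h(V+\sqrt{1/t-1}\,Z|S)-h(Z)$ is nonincreasing, since adding independent noise cannot lower entropy. For $s<s'<t'<t$ with $s',t'$ rational, we get:
\begin{equation}
\frac{f(s)+\frac12\log_2\frac{s'}{s}}{s'}\ge\frac{f(s')}{s'}\ge\frac{f(t')}{t'}\ge\frac{f(t)-\frac12\log_2\frac{t}{t'}}{t'}.
\end{equation}
Now let $s'\downarrow s$ and $t'\uparrow t$.
\end{IEEEproof}

\begin{lemma}[One Gaussian stage]\label{lem:stage}
Let $0<r<1$, $\sigma^2=1-r^2$, and $X=rV+Z$. If $I(S;V)\le\Phi(r)$, then $I(S;X)\le\Phi(r^2)$. If moreover $I(S;X)=\Phi(r^2)$, then $G\triangleq\mathbb E[V|S]$ is $\mathcal N(0,r^2)$, and $V-G$ is $\mathcal N(0,\sigma^2)$ and independent of $S$.
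\end{lemma}

\begin{IEEEproof}
Let $t=r^2/(1+r^2)<\frac12$, so that $X=\sqrt{1+r^2}\,(\sqrt t\,V+\sqrt{1-t}\,Z)$. Since $h(V)=h(X)=h(Z)+\Phi(r)$, we have:
\begin{equation}
I(S;V)=\Phi(r)-f(1),\quad I(S;X)=\Phi(r^2)-f(t).
\end{equation}
Lemma~\ref{lem:mono} and the assumption on $I(S;V)$ give:
\begin{equation}\label{eq:chain}
f(t)/t\ \ge\ 2f(\tfrac12)\ \ge\ f(1)\ \ge\ 0,
\end{equation}
which proves the bound.

If $f(t)=0$, then $f(\frac12)=f(1)=0$ by \eqref{eq:chain}. The pair $Y_\pm\triangleq(V\pm Z)/\sqrt2$ is an orthogonal transform of $(V,Z)$, so:
\begin{align}
I(Y_+;Y_-|S)&=h(Y_+|S)+h(Y_-|S)-h(V,Z|S)\notag\\
&=2f(\tfrac12)-f(1)=0.
\end{align}
Hence $\operatorname{Cov}(Y_+,Y_-|S)=\frac12(\operatorname{Var}(V|S)-\sigma^2)$ vanishes almost surely. Given $S$, the variable $V$ thus has mean $G$ and variance $\sigma^2$, and therefore:
\begin{equation}
\mathbb E\,D\bigl(P_{V|S}\,\big\|\,\mathcal N(G,\sigma^2)\bigr)=h(Z)-h(V|S)=-f(1)=0.
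\end{equation}
So $V-G$ is $\mathcal N(0,\sigma^2)$ and independent of $S$. Dividing the characteristic function of $V$ by that of $V-G$ shows that $G\sim\mathcal N(0,r^2)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Rescaling a source changes no constraint or objective, so we assume unit variances. Fix $i$ and $\pi$, and let $\boldsymbol\rho=(\rho_{i,1},\dotsc,\rho_{i,n})$. Say that $T$ has \emph{gain} $q\in[0,1]$ if:
\begin{equation}\label{eq:gain}
\mathbf X=\boldsymbol\rho\,U+\mathbf W,
\end{equation}
where $U\sim\mathcal N(0,q^2)$ is a function of $T$, and $\mathbf W$ is a Gaussian vector independent of $T$. In that case:
\begin{equation}\label{eq:gainMI}
I(T;X_j)=\Phi(q|\rho_{i,j}|),\quad j=1,\dotsc,n.
\end{equation}
The variable $T_1=X_i$ has gain one. Consider a stage with input $T$ of gain $q$ and target $X_a$. Its budget is $\Phi(r)$, where $r\triangleq q|\rho_{i,a}|$. We claim that an optimizer exists and that every possible output has gain $qr$.

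If $r=0$, every feasible $S$ is independent of $T$, hence of $\mathbf X$, and has gain zero. A constant is feasible and optimal. If $r=1$, all stages so far had infinite budget, so $T=X_i=\pm X_a$. The prescribed output $T$ is then feasible and optimal, and has gain one.

Let $0<r<1$ and $V\triangleq\rho_{i,a}U/r$, so that $V\sim\mathcal N(0,1)$, $U=\pm qV$, and $X_a=rV+W_a$. For feasible $S$, the MC constraint and $\mathbf W\perp T$ give $\mathbf W\perp(S,T)$, and the IM constraint gives $I(S;V)\le I(S;T)\le\Phi(r)$. By Lemma~\ref{lem:stage}, $I(S;X_a)\le\Phi(r^2)$. This value is attained by $S^\star=rV+Z'$ with fresh noise $Z'\sim\mathcal N(0,1-r^2)$. The variable $S^\star$ is feasible, because it is generated from $T$, $I(S^\star;T)=\Phi(r)$, and $\mathbb E[X_a|S^\star]=r^2S^\star$.

Every optimizer $S$ therefore attains equality in Lemma~\ref{lem:stage}. Thus $U'\triangleq\mathbb E[U|S]$ is $\mathcal N(0,q^2r^2)$, and $U-U'$ is Gaussian and independent of $S$. Since $\mathbf W\perp(S,U)$, the bracket in
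\begin{equation}
\mathbf X=\boldsymbol\rho\,U'+\bigl[\boldsymbol\rho\,(U-U')+\mathbf W\bigr]
\end{equation}
is Gaussian and independent of $S$. This proves the claim.

The gains thus obey $q_1=1$ and $q_{\ell+1}=q_\ell^2|\rho_{i,a_\ell}|$. By \eqref{eq:gainMI}, every $T\in\mathcal T_i^\pi$ satisfies:
\begin{equation}
\min_jI(T;X_j)=\Phi\!\left(r_{i,(1)}\prod_{\ell=1}^{n-2}|\rho_{i,a_\ell}|^{2^{n-2-\ell}}\right).
\end{equation}
The ordering assigns the exponents $2^{n-3},\dotsc,2,1,0$ to the $n-1$ correlations. By pairwise exchange, the product is largest when larger correlations receive larger exponents, and it then equals $\prod_{m=2}^{n-1}r_{i,(m)}^{2^{m-2}}$. Minimizing over $i$ gives \eqref{eq:main}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:boundary}}
Here information is measured in nats, which affects only $c$, and $h_b$ is the binary entropy. Throughout, $r$ is sufficiently small.

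The sorted correlations are $(r,r,r,1)$ for a reference equal to $V$ and $(r,r,1,1)$ for a reference equal to $X$. Hence \eqref{eq:main} gives $\Phi(r^4)$. For a reference equal to $X$, two identity stages followed by a Gaussian stage achieve $\Phi(r^2)\ge r^4/2$. It remains to achieve $cr^7$ from the reference $V$, for which we use the targets $V,X,X$ in this order.

Let $J=[4,5]$ and $p=\mathbb P(V\in J)$. Then $p<10^{-4}$ and $h_b(p)<1/200$. The variable $T_2\triangleq V\mathbf 1_{\{V\in J\}}$ belongs to $\mathsf M(V)$ because it is a function of $V$, and $I(T_2;V)=\infty$. It is therefore a first-stage optimizer.

We first check that optimizers $T_3$ and $T_4$ exist. For an input $T$, let $\phi_t\triangleq dP_{X|T=t}/dP_X-1$. Suppose that $T$ ranges over a compact metric space on which $t\mapsto\phi_t\in L^2(P_X)$ is continuous, as holds for $T_2$. The possible laws of the posterior $P_{T|S}$ are those with mean $P_T$, and they form a weakly compact set. On this set, $I(S;T)$ is lower semicontinuous and $I(S;X)$ is continuous. Thus the maximum under the MC and IM constraints is attained. Replacing a maximizer $S$ by $\int\phi_t\,P_{T|S}(dt)$, which encodes $P_{X|S}$, preserves both constraints and the objective, and it enforces TM. The new variable lies in the compact closed convex hull of the $\phi_t$, so the argument applies again at the next stage.

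Any law $Q$ with mean $m$ satisfies $D(Q\|\mathcal N(0,1))\ge m^2/2$. Hence, for every event $A$ with $\mathbf 1_A-V-X$:
\begin{equation}\label{eq:event}
I(\mathbf 1_A;X)\ge\tfrac12r^2\,\mathbb P(A)\,\mathbb E[V|A]^2.
\end{equation}
Taking $A=\{V\in J\}$ shows that the second budget $b\triangleq I(T_2;X)$ satisfies $8pr^2\le b\le\Phi(r)$. Reveal $\mathbf 1_{\{V\in J\}}$ with probability $b/h_b(p)$, and erase it otherwise. This auxiliary has rate $b$, and its three values give distinct conditional means of $X$, so it is feasible. By \eqref{eq:event}:
\begin{equation}\label{eq:lower}
I(T_3;X)\ge\frac{b}{h_b(p)}\,8pr^2\ge1600\,pr^2b.
\end{equation}

Next we bound the same quantity from above. For $t\in J$, a Gaussian integral gives:
\begin{equation}
\|\phi_t\|^2=(1-r^4)^{-1/2}e^{r^2t^2/(1+r^2)}-1\le26r^2.
\end{equation}
The bound also holds for $t=0$, since $\mathbb E\phi_{T_2}=0$ and $p<\frac12$. Let $\mu=P_{T_2}$, and let $\nu=P_{T_2|T_3}$ be the random posterior. Since relative entropy is at most the $\chi^2$ divergence:
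\begin{align}
D(P_{X|T_3}\|P_X)&\le\Bigl\|\int\phi_t\,(\nu-\mu)(dt)\Bigr\|^2\notag\\
&\le26r^2\|\nu-\mu\|_1^2\le104r^2.\label{eq:chi}
\end{align}
Let $A\triangleq\{\nu(J)>2p\}$. Outside $J$, both measures are carried by a single point. On the complement of $A$, the Cauchy--Schwarz inequality therefore yields:
\begin{align}
\|\nu-\mu\|_1^2&\le4\Bigl(\int_J|d\nu-d\mu|\Bigr)^2\notag\\
&\le8\bigl(\nu(J)+p\bigr)\int\bigl(\sqrt{d\nu}-\sqrt{d\mu}\bigr)^2\notag\\
&\le24p\,D(\nu\|\mu).
\end{align}
Averaging \eqref{eq:chi} and using $\mathbb E D(\nu\|\mu)=I(T_3;T_2)\le b$, we obtain:
\begin{equation}
I(T_3;X)\le624\,pr^2b+104r^2\,\mathbb P(A).
\end{equation}
Together with \eqref{eq:lower}, this gives $\mathbb P(A)\ge9pb\ge72p^2r^2$.

Since $\mathbb E[V|T_2=0]\ge-5p/(1-p)$, on $A$ we have $\mathbb E[V|T_3]\ge4\nu(J)-5p\ge3p$. Use an independent coin to select $A'\subset A$ with $\mathbb P(A')=r^5$. The auxiliary $\mathbf 1_{A'}$ is generated from $T_3$, and its two values give distinct conditional means of $X$. Its rate is at most $h_b(r^5)=o(r^4)$, while by \eqref{eq:lower} the third budget is at least $12800p^2r^4$. It is therefore feasible, and \eqref{eq:event} and the chain $T_4-V-X$ give:
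\begin{equation}
I(T_4;V)\ge I(T_4;X)\ge I(\mathbf 1_{A'};X)\ge\tfrac92p^2r^7.
\end{equation}
This is the required bound.\hfill$\square$

\section*{Conclusions}
The Gaussian HCI formula follows from the monotonicity of the entropy per variable of an exchangeable vector, together with one covariance computation. The argument also shows that target minimality does not affect the value. For perfectly correlated sources, both conclusions hold when stages with infinite budget leave their input unchanged, and the formula can fail when those stages are unrestricted.

\end{document}
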